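# Panel data models with latent groups and stationary initial conditions: two entropy thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the mixture of finite mixtures posterior of Florens and Simoni learns from a stationary dynamic panel, in which the first observation carries information on group membership. When this information is ignored, the posterior overstates persistence unless all groups share one intercept. When the first observation is added as a regressor, the autoregressive coefficient is recovered under arbitrary initial conditions, but in stationary panels with unequal intercepts the posterior number of groups diverges. For well separated groups, each specification has a sharp threshold on the entropy of group membership. Below it, the posterior approximates the true groups. Above it, the intercept groups disappear, however far apart they are. The first specification then reports a unit root and an explicit continuum of spurious variance groups, and the second reports conditionally Gaussian intercepts. A Gibbs sampler started near the truth can hide the unit root for an exponentially long time.

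## 1 Introduction

Persistence in panel data can come from state dependence or from permanent differences between units, and the two have different implications for policy and forecasting. Finite mixtures are an attractive way to separate them in short panels. Florens and Simoni (2025), FS below, put a mixture of finite mixtures (MFM) prior on the intercepts and variances of a dynamic panel. They show that the posterior recovers the autoregressive coefficient and the groups with a fixed number of periods $T$.

Their likelihood conditions on the first observation $y_{i0}$ and uses group probabilities that do not depend on it. This is not exact in a stationary panel, where each unit starts near the long-run mean of its group. The first version of FS describes the data as stationary. The revision of December 2026 assumes instead that $y_{i0}$ is independent of the group, and otherwise recommends adding $y_{i0}$ as a regressor, following Wooldridge (2005). We call these two specifications the *plain* and the *augmented* model.

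We ask which groups the two posteriors find when the panel is stationary. Well separated groups would seem safe, since membership is then practically observed. But the mixture likelihood pays, for every unit, the entropy of the group label. It can avoid this cost by reading the unit's level from an earlier outcome, and paying instead for the noise in that outcome. Neither cost vanishes as the groups move apart, and the posterior chooses the smaller one.

The paper makes four contributions. First, the plain posterior overestimates the autoregressive coefficient $\gamma^\star$ in every stationary design with unequal intercepts. Second, the augmented posterior is consistent for $\gamma^\star$ under any joint law of intercepts, variances and initial values, subject to mild conditions. In stationary designs with unequal intercepts, however, its number of components tends to infinity.

Third, and this is the main result, we find the exact threshold at which each model loses well separated groups, together with the limit of the posterior on both sides. For $K^\star$ equally likely groups with a common variance, the augmented model loses them if
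$$K^\star>\Big(1+T\,\frac{1-\gamma^\star}{1+\gamma^\star}\Big)^{1/2},$$
and keeps them under the reverse inequality. The threshold of the plain model is at most $(2/(1+\gamma^\star))^{T/2}$. With $\gamma^\star=0.9$ and $T=25$, neither model retains two such groups. Fourth, we show that the telescoping sampler can return the right answer because it fails to mix. This offers an explanation for an anomaly in the simulations of FS.

Section 1.1 discusses earlier work. Sections 2 to 4 present the model, the prior and the posterior. Section 5 states the results, Section 6 evaluates them in the designs of FS, and Section 7 concludes. Proofs are in the Appendix.

### 1.1 Related literature

That initial conditions matter in short panels is classical (Anderson and Hsiao, 1981; Heckman, 1981). The closest precedents concern a single Gaussian random effect. Nerlove (1971) and Trognon (1978) found that conditional maximum likelihood can set its variance to zero. Hahn, Kuersteiner and Cho (2004) and Juodis and Sarafidis (2023) study misspecified random effects likelihoods for large $T$ and at a unit root, and Bun, Carree and Juodis (2017) study multiple maxima. Gaussian quasi-likelihoods that project the effect on $y_{i0}$ are known to be consistent (Phillips, 2017; Barbosa and Moreira, 2017; Liu, Moon and Schorfheide, 2020). Those analyses rest on second moments. Ours must optimize over all location-scale mixing distributions, which is where the entropy of the groups enters.

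On the Bayesian side, misspecified posteriors concentrate on Kullback–Leibler minimizers (Berk, 1966; Guha, Ho and Nguyen, 2021). Cai, Campbell and Broderick (2021) show that the number of components diverges when the truth can be approximated by finite mixtures but is not one. Here the true conditional law lies outside the closure of the model, and the work consists in finding the minimizers. The theorems of FS assume that their conditional likelihood is correct, so our results do not contradict them.

Two tools have antecedents. Lemma A.1 is an unequal-variance form of the entropy monotonicity of Aishwarya and Li (2024), and its proof borrows the idea of an auxiliary dimension from the Kneser–Poulsen literature (Csikós, 1998; Bezdek and Connelly, 2002). Lemma A.2 uses the relation between differentiation and convolution on spheres studied by Beatson and zu Castell (2017).

**Notation.** We write $\iota$ for the $T$-vector of ones, $e_1$ for the first basis vector, $|\cdot|$ for the Euclidean norm, and $Z$ for a $\mathcal N(0,I_T)$ vector. Differential entropy is $h$, Shannon entropy is $H$, and $d$ is the bounded Lipschitz distance between measures. The unit index is usually omitted.

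## 2 The model

Fix $T\ge2$ and $|\gamma^\star|<1$. Units are i.i.d. and follow
$$y_t=\gamma^\star y_{t-1}+\alpha+\sigma Z_t,\qquad t=1,\dots,T. \tag{2.1}$$
Here $Z$ is independent of $(\alpha,\sigma,y_0)$, the variables $\alpha$ and $y_0$ have finite third moments, and $\sigma^2$ lies in a compact interval $\Theta_{\sigma^2}\subset(0,\infty)$. There are no covariates.

### 2.1 The likelihood

Let $\Theta=\mathbb R\times\Theta_{\sigma^2}$. The intercept is unrestricted, whereas the theory of FS confines it to a bounded interval. For a finite measure $m$ on $\Theta$, let $f_m$ be the $m$-mixture of the densities of $\mathcal N(a\iota,sI_T)$, $(a,s)\in\Theta$. A unit contributes $f_m(r)$ to the likelihood, where
$$r=r(\gamma,\rho)=(y_t-\gamma y_{t-1}-\rho y_0)_{t=1}^T .$$
The plain model (P) sets $\rho=0$. The augmented model (W) estimates $\rho$.

The map $m\mapsto f_m$ is injective. Indeed, the Fourier transform of $f_m$ at $\xi$ is $\int e^{ia\iota'\xi-s|\xi|^2/2}dm$, and for each value of $\iota'\xi$ the quantity $|\xi|^2$ ranges over a half-line. Uniqueness of Laplace and Fourier transforms then determines $m$.

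**True sampling distribution.** In a *stationary design*, a label $\chi$ equals $j\le K^\star$ with probability $w_j>0$, and $(\alpha,\sigma)=(\alpha_\chi,\sigma_\chi)$. We write $m^\star$ for the law of $(\alpha,\sigma^2)$. The outcomes are
$$y_t=\mu+\sigma x_t,\qquad t=0,\dots,T,\qquad \mu=\mu_\chi=\alpha_\chi/(1-\gamma^\star).$$
The process $x$ is a stationary Gaussian AR(1), independent of $\chi$, with innovations $Z_t$ and variance $v=1/(1-\gamma^{\star2})$.

## 3 Prior distribution

The prior sets $m=\sum_{j\le K}\pi_j\delta_{\theta_j}$ with $K$ random.

**Assumption 3.1.**

(i) $\gamma$, $\rho$ and $m$ are independent. The priors of $\gamma$ and $\rho$ do not depend on $N$ and have positive densities on $(-1,1)$ and $[-\bar\rho,\bar\rho]$, with $\bar\rho\ge2$.

(ii) Given $K$, the prior of the weights and atoms does not depend on $N$ and has full support.

(iii) For each $k$, $\log\Pi(K=k\mid N)=o(N)$.

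This covers fixed priors on $K$ with full support, and also priors that charge a power of $N$ for each extra component, as in FS. The assumption is maintained throughout.

## 4 Posterior distribution

Write $\Pi_N$ for the posterior given $N$ units. We say that it *concentrates on* a set if, almost surely, the posterior probability of the complement decays exponentially in $N$.

Let $\mathcal M$ be the compact space of subprobability measures on $\Theta$ with the vague topology. Let $\zeta=(\gamma,\rho,m)$ range over $[-1,1]\times[-\bar\rho,\bar\rho]\times\mathcal M$, with $\rho$ omitted in model P. Define
$$R(\zeta)=-\mathbf E\log f_m(r)=h(r)+\mathrm{KL}(r\,\|\,f_m). \tag{4.1}$$
The last term is nonnegative, and vanishes only if $f_m$ is the density of $r$. The following proposition is a standard consequence of the arguments of Kiefer and Wolfowitz (1956) and Berk (1966).

**Proposition 4.1.** *The function $R$ is continuous with values in $(-\infty,\infty]$, and its minimizers have $m(\Theta)=1$. For $F$ closed and $O$ open, almost surely,*
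$$\limsup\tfrac1N\log\Pi_N(F)\le\min R-\min_FR,\qquad \liminf\tfrac1N\log\Pi_N(O)\ge\min R-\inf_OR .$$
*Hence the posterior concentrates on every neighbourhood of the set of minimizers. It concentrates on $\{K>k\}$ if no minimizer is supported on $k$ or fewer points.*

We next compute $h(r)$. Let $L$ be the $T\times T$ lag matrix and $A=(I-\gamma L)(I-\gamma^\star L)^{-1}$, so that $\det A=1$. Substituting (2.1) gives
$$r=A(\alpha\iota+\sigma Z-y_0c),\qquad c=A^{-1}(\gamma e_1+\rho\iota)-\gamma^\star e_1 . \tag{4.2}$$
If $\gamma=\gamma^\star$, then $c=\rho\iota$. If $\rho=0$, then $c=(\gamma-\gamma^\star)g(\gamma)$ with $g(\gamma)=(1,\gamma,\dots,\gamma^{T-1})'$.

In a stationary design, $A^{-1}r=\mu b+\sigma(Z-x_0c)$ with $b=(1-\gamma^\star)\iota-c$. Whitening and rotating this vector yields
$$h(r)=\tfrac12\log(1+v|c|^2)+G(\tau),\qquad G(\tau):=h(\tau\mu e_1+\sigma Z), \tag{4.3}$$
where $\tau\ge0$ is given by $\tau^2=b'(I+vcc')^{-1}b$. Put $h_0=h(\sigma Z\mid\chi)$ and $R_0=h_0+H(\chi)$. Then
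$$R_0-B(\tau)\le G(\tau)\le R_0,\qquad B(\tau):=\sum_{j\ne k}\sqrt{w_jw_k}\,\exp\Big(-\frac{\tau^2(\mu_j-\mu_k)^2}{4(\sigma_j^2+\sigma_k^2)}\Big). \tag{4.4}$$
Indeed, $R_0-G(\tau)=H(\chi\mid\tau\mu e_1+\sigma Z)$. The inequality $\log(1+\sum_k t_k)\le\sum_k\sqrt{t_k}$ bounds this conditional entropy by the weighted Bhattacharyya coefficients of the components, and hence by $B(\tau)$.

## 5 Theoretical results

### 5.1 Arbitrary separation

**Theorem 5.1.** *Consider model P in a stationary design. If all the $\alpha_j$ are equal, the posterior concentrates on every neighbourhood of $(\gamma^\star,m^\star)$. Otherwise it concentrates on $\{\gamma>\gamma^\star+\eta\}$ for some $\eta>0$.*

For model W, let $m_\rho$ be the law of $(\alpha-\rho y_0,\sigma^2)$, and let
$$\mathcal H(\rho)=h\big((\alpha-\rho y_0)\iota+\sigma Z\big).$$

**Theorem 5.2.** *Consider model W.*

*(i) Let the data follow (2.1), with any initial conditions, and suppose that $\mathcal H$ attains its minimum over $\mathbb R$ in $[-\bar\rho,\bar\rho]$. The minimizers of $R$ are exactly the points $(\gamma^\star,\rho,m_\rho)$ with $\rho\in[-\bar\rho,\bar\rho]$ minimizing $\mathcal H$. In particular, the posterior is consistent for $\gamma^\star$.*

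*(ii) Every stationary design satisfies this hypothesis. If the $\alpha_j$ are not all equal, all minimizers of $\mathcal H$ lie in $(0,1-\gamma^\star]$, and the posterior concentrates on $\{K>k\}$ for every $k$.*

The added regressor therefore repairs $\gamma$ at the expense of $K$. No penalty on $K$ that is polynomial in $N$ prevents the divergence.

### 5.2 Well separated groups

Let $D=(x_t-x_{t-1})_{t=1}^T$ and $\Lambda=\operatorname{Var}(D)$. Let $Q=U'\Lambda U$, where $U$ is uniform on the unit sphere and independent of all other variables. Define
$$\kappa_P=h(\sqrt Q\,Z)-h(Z),\qquad H_P=H(\chi\mid\sigma|D|),$$
$$\kappa_W=\tfrac12\log\Big(1+T\,\frac{1-\gamma^\star}{1+\gamma^\star}\Big),\qquad H_W=H(\chi\mid\sigma|Z|).$$
The quantities $H_P$ and $H_W$ measure the uncertainty about a unit's group once its realized volatility is known. With a common variance, both equal $H(\chi)$.

The constants $\kappa_P$ and $\kappa_W$ depend only on $(T,\gamma^\star)$, and
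$$\kappa_W=\tfrac12\log\det\Lambda\le\tfrac T2\mathbf E\log Q\le\kappa_P\le\tfrac T2\log\frac2{1+\gamma^\star}. \tag{5.1}$$
The equality follows from (4.2) at $\gamma=1$, $\rho=0$. The inequalities follow in turn from concavity of the logarithm, conditioning on $Q$, and the Gaussian entropy bound with $\mathbf EQ=2/(1+\gamma^\star)$.

The threshold for model P rests on the following comparison.

**Proposition 5.1.** *For every nonzero $m\in\mathcal M$, $a\in\mathbb R$ and $s>0$,*
$$\mathbf E\log f_m(a\iota+sD)\le\mathbf E\log f_m(a\iota+s\sqrt Q\,Z).$$

Thus no location-scale mixture fits the serially correlated vector $D$ better than it fits a randomly rotated copy of $D$. That copy is itself a scale mixture of normals.

Fix $T$, $\gamma^\star$, $K^\star\ge2$, the weights and the variances, and suppose that $\Theta_{\sigma^2}$ contains the support of $\sigma^2Q$. Let $\Delta=\min_{j\ne k}|\mu_j-\mu_k|$. We normalize $\mathbf E\mu=0$, since adding a constant to the data only translates the intercepts. Let $\bar m$ be the image of $m$ under $(a,s)\mapsto(a/(1-\gamma-\rho),s)$. This is the fitted law of long-run means and variances, and its true value $\bar m^\star$ is the law of $(\mu,\sigma^2)$.

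**Theorem 5.3.** *For every $\epsilon>0$ there is $\Delta_0$ such that the following holds in every stationary design with $\Delta\ge\Delta_0$.*

*(i) In model P if $H_P<\kappa_P$, and in model W if $H_W<\kappa_W$, the posterior concentrates on*
$$\{|\gamma-\gamma^\star|+|\rho|+d(\bar m,\bar m^\star)<\epsilon\}.$$

*(ii) In model P, if $H_P>\kappa_P$, the posterior concentrates on*
$$\{1-\gamma+d(m,m_P)<\epsilon,\ K>1/\epsilon\},\qquad m_P:=\text{law of }(0,\sigma^2Q).$$

*(iii) In model W, if $H_W>\kappa_W$, the posterior concentrates on*
$$\{|\gamma-\gamma^\star|+|\rho-(1-\gamma^\star)|+d(m,m_W)<\epsilon\},\qquad m_W:=\text{law of }\big((1-\gamma^\star)\sigma x_0,\sigma^2\big).$$

Neither $m_P$ nor $m_W$ depends on the true intercepts, and no partial merging of groups occurs in the limit. In case (ii) the posterior also finds heterogeneity in variances where there may be none. For $T=2$ and $\sigma\equiv1$, the limiting variances follow the arcsine law on $[1,(3-\gamma^\star)/(1+\gamma^\star)]$.

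### 5.3 The telescoping sampler

Consider model P and a sampler that leaves the posterior invariant. Suppose that it changes $\gamma$ once per sweep, by a draw from a unimodal conditional posterior. The telescoping sampler of Frühwirth-Schnatter, Malsiner-Walli and Grün (2021), as extended by FS, has this form. With their prior, $\gamma$ is truncated normal given the allocations and the atoms.

**Theorem 5.4.** *In a stationary design, fix $\bar\gamma\in(\gamma^\star,1)$ and let*
$$\mathcal E=\tfrac12\log\big(1+v(\bar\gamma-\gamma^\star)^2|g(\bar\gamma)|^2\big)-B(\bar\tau),$$
*where $\bar\tau$ is the value of $\tau$ at $\bar\gamma$. Start the sampler from $\Pi_N(\cdot\mid\gamma<\bar\gamma)$. For every $\lambda<\mathcal E$, almost surely for all large $N$, the probability of reaching $\{\gamma\ge\bar\gamma\}$ within $n$ sweeps is at most $ne^{-\lambda N}$ for all $n$.*

*Moreover, for every $\epsilon>0$, if $\Delta$ is large enough then $\mathcal E>0$ and the starting law concentrates on $\{|\gamma-\gamma^\star|<\epsilon\}$.*

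This holds on both sides of the threshold. Above it, the sampler stays in a region whose posterior probability is exponentially small.

## 6 Numerical illustration

The table gives the critical number of equally likely, well separated groups with a common variance. Each cell shows the upper bound (5.1) on $e^{\kappa_P}$, followed by the value of $e^{\kappa_W}$.

| | $T=3$ | $T=6$ | $T=25$ |
|---|---|---|---|
| $\gamma^\star=0.1$ | 2.45 / 1.86 | 6.01 / 2.43 | 1760 / 4.63 |
| $\gamma^\star=0.6$ | 1.40 / 1.32 | 1.95 / 1.58 | 16.3 / 2.69 |
| $\gamma^\star=0.9$ | 1.08 / 1.08 | 1.17 / 1.15 | 1.90 / 1.52 |

Moderate separation is enough for the failure to occur. Take the baseline dynamic design of FS, with $T=3$, $\gamma^\star=0.1$, $\sigma\equiv1$ and equally likely intercepts $-5,0,5$. Start it from stationarity and fit model P.

Let $\Sigma(\gamma)$ be the covariance matrix of $(x_t-\gamma x_{t-1})_{t\le 3}$. By the Cauchy–Schwarz inequality, for $0\le\gamma<1$,
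$$\tau^2=(1-\gamma)^2\iota'\Sigma(\gamma)^{-1}\iota\ge\frac{9(1-\gamma)^2}{\iota'\Sigma(\gamma)\iota}\ge\frac{8.91}{2.42+(1+\gamma^2)/(1-\gamma)^2}.$$
On $[0.1,2/3]$ this gives $\tau^2>0.577$ and $B(\tau)<0.15$. Hence $R>h_0+\log3-0.15>h_0+0.94$ there. A unit root with the single atom $(0,2/1.1)$ achieves $R=h_0+\frac32\log(2/1.1)<h_0+0.90$. Together with Theorem 5.1, this shows that **the exact posterior concentrates on $\{\gamma>2/3\}$, although $\gamma^\star=0.1$.**

At $\bar\gamma=1/2$ we have $\bar\tau^2>1.2$ and $\mathcal E>0.096-0.014>0.08$. For large $N$, the sampler of Theorem 5.4 therefore needs more than $e^{0.08N}$ sweeps to cross $1/2$, with probability tending to one.

The first version of FS (Appendix A) reports an anomaly in a design with nine groups. At $N=50$, the most frequent fit has one component, with atom $(0.00,1.77)$, and the average estimate of $\gamma$ is $0.63$. At $N=500$ the anomaly is gone. In that design $H_P\ge H(\chi\mid\sigma)>1.26>\kappa_P$, and the mean of $m_P$ is $(0,1.72)$. This suggests that the anomalous runs found the dominant mode and that the runs with larger $N$ were trapped near the truth. This reading is an interpretation, because that text does not say how the initial values were simulated.

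## 7 Conclusions

In a stationary panel with unequal intercepts, neither conditional MFM specification recovers both the persistence and the number of groups. The plain model overstates persistence. The augmented model estimates it consistently but finds an unbounded number of components. For well separated groups, an explicit entropy comparison decides whether the groups survive even approximately.

Multiplying each component by its own stationary density of $y_{i0}$ restores correct specification, and our results give a strong reason to do so when the groups are the object of interest. We have not treated covariates or the boundary cases $H_P=\kappa_P$ and $H_W=\kappa_W$.

## Appendix A. Proofs

### A.1 Proof of Proposition 4.1

For fixed data, $\zeta\mapsto f_m(r)$ is continuous, because the Gaussian kernel vanishes at infinity on $\Theta$. It is bounded by a constant $C_0$.

Suppose $m\ne0$. Then all nearby measures give mass bounded away from zero to a fixed bounded set. So $|\log f_m(r)|\le C(1+\sum_ty_t^2)$ on a compact neighbourhood of $\zeta$. On that neighbourhood $R$ is continuous and the uniform law of large numbers applies. If $m=0$, monotone convergence shows that the expected supremum of $\log f_m(r)$ over a neighbourhood of $\zeta$ tends to $-\infty$ as the neighbourhood shrinks. In particular, $R$ is continuous there too.

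Let $\ell_N$ be the log-likelihood. Covering $F$ by finitely many such neighbourhoods gives $\limsup N^{-1}\log\int_Fe^{\ell_N}d\Pi\le-\min_FR$.

Finitely supported probability measures are dense in $\mathcal M$, since excess mass can be sent to infinity. By Assumption 3.1, every nonempty open set therefore has prior mass $e^{-o(N)}$. This gives $\liminf N^{-1}\log\int_Oe^{\ell_N}d\Pi\ge-\inf_OR$. Taking ratios proves the two bounds.

Finally, normalizing a measure of mass less than one lowers $R$, and the measures supported on at most $k$ points form a closed set. ∎

### A.2 An entropy identity

**Lemma A.1.** *Let $M,V$ be random $T$-vectors with finite third moments, let $S$ take values in a compact subset of $(0,\infty)$, and let $Z$ be independent of $(M,V,S)$. Put $M_t=M+tV$ and $Y_t=M_t+\sqrt SZ$, and let $f_t$ be the density of $Y_t$. Then*
$$\frac{d}{dt}h(Y_t)=-\mathbf E\,V'\nabla\log f_t(Y_t)=\mathbf E\big[k_t\,(V-\tilde V)'(M_t-\tilde M_t)\big],$$
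*where tildes denote an independent copy of $(M,V,S)$ and $k_t$ is a strictly positive random variable.*

*Proof.* It suffices to consider $t=0$. For $s\ge0$ define
$$\varphi=(2\pi S)^{-T/2}e^{-(|x-M|^2/2+s)/S},\qquad F(x,s)=\mathbf E\varphi,\qquad J(x,s)=\mathbf E[V\varphi].$$
At $t=0$ we have $\partial_tf_t=-\operatorname{div}J(\cdot,0)$. Also $|\log f_t(x)|\le C(1+|x|^2)$ locally uniformly in $t$, so the third moments allow differentiation under the integral. Integration by parts shows that the derivative of the entropy is $a(0)$, where
$$a(s)=-\int J'\nabla F/F\,dx.$$
This is the first equality.

By Cauchy–Schwarz, $|J|^2/F\le\mathbf E[|V|^2\varphi]$ and $|\nabla F|^2/F\le C\,\mathbf E[|x-M|^2\varphi]$. The same bounds hold, up to constants, for the $s$-derivatives of $J$ and $\nabla F$, and $\partial_sF/F$ is bounded. These bounds give $a(\infty)=0$. They also justify differentiating in $s$ and integrating by parts once more:
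$$a'(s)=\int\frac{(\operatorname{div}J)\,\partial_sF-(\partial_sJ)'\nabla F}{F}\,dx .$$
Since $\partial_s\varphi=-\varphi/S$ and $\nabla\varphi=-(x-M)\varphi/S$, the numerator equals
$$\mathbf E\Big[\frac{\varphi\tilde\varphi}{S\tilde S}V'(\tilde M-M)\Big]=-\frac12\mathbf E\Big[\frac{\varphi\tilde\varphi}{S\tilde S}(V-\tilde V)'(M-\tilde M)\Big].$$
Integrating over $s$ gives the second equality, with $k_0=\frac12\int_0^\infty\!\int\varphi\tilde\varphi/(S\tilde SF)\,dx\,ds$. Fubini's theorem applies because $\mathbf E[k_0\mid M,V,S]$ is bounded. ∎

We use the following consequence repeatedly.

**(E)** If $M$ and $V$ take values in orthogonal subspaces, then $h(Y_t)$ has a positive derivative for $t>0$, unless $V$ is almost surely constant.

In particular, $G'(\tau)>0$ for $\tau>0$ when the $\alpha_j$ are not all equal.

### A.3 Proof of Theorem 5.1

If the $\alpha_j$ are equal, $G$ is constant. Then (4.1), (4.3) and the injectivity of $m\mapsto f_m$ show that $(\gamma^\star,m^\star)$ is the unique minimizer.

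Suppose they are not equal. The Sherman–Morrison formula gives
$$\tau^2=T(1-\gamma^\star)^2+\frac1v-\frac{(1-\gamma^\star)^2(1+\gamma^\star+\iota'c)^2}{1/v+|c|^2}.$$
Let $\gamma\le\gamma^\star$. Then $-\iota'c=(\gamma^\star-\gamma)(1-\gamma^T)/(1-\gamma)$ lies in $[0,1+\gamma^\star]$. Indeed, for $\gamma\le0$ we have $\gamma^\star-\gamma\le1+\gamma^\star$ and $0\le(1-\gamma^T)/(1-\gamma)\le1$, while for $\gamma>0$ the product is at most one. So $\tau$ is at least its value at $\gamma^\star$. By (4.1), (4.3) and (E), the minimum of $R$ over $\{\gamma\le\gamma^\star\}$ is $R(\gamma^\star,m^\star)$.

This is not the global minimum. At $\gamma^\star$, the residual $r=\alpha\iota+\sigma Z$ has density $f=f_{m^\star}$. The vector of lagged outcomes is $y_0g+Cr$, with $g=g(\gamma^\star)$ and $C=L(I-\gamma^\star L)^{-1}$. Integration by parts gives $\mathbf E[\nabla\log f(r)'Cr]=-\operatorname{tr}C=0$. Moreover, $x_0$ is centred and independent of $(\chi,r)$. Lemma A.1 with $M=\alpha\iota$ and $V=\mu g$ now gives
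$$\partial_\gamma R(\gamma^\star,m^\star)=\mathbf E[\mu g'\nabla\log f(r)]=-\frac{\iota'g}{1-\gamma^\star}\,\mathbf E[k_0(\alpha-\tilde\alpha)^2]<0 .$$
The compact set of minimizers therefore lies in $\{\gamma>\gamma^\star\}$, and Proposition 4.1 applies. ∎

### A.4 Proof of Theorem 5.2

(i) In (4.2), write $c=\rho_1\iota+c_\perp$ with $\iota'c_\perp=0$. Apply (E) with $M=(\alpha-\rho_1y_0)\iota$ and $V=-y_0c_\perp$. This gives
$$R(\zeta)\ge h(r)\ge\mathcal H(\rho_1)\ge\min\mathcal H .$$
The points listed in the theorem attain this bound.

Conversely, equality requires that $y_0c_\perp$ be almost surely constant and that $r$ have density $f_m$. The first condition gives $\operatorname{Var}(A^{-1}r)=\omega\iota\iota'+sI$, with $\omega\ge0$ and $s=\mathbf E\sigma^2>0$. With $\delta=\gamma^\star-\gamma$, the first two rows of $A$ give
$$\operatorname{Var}r_2-\operatorname{Var}r_1=\delta\{\delta(\omega+s)+2\omega\},\qquad\operatorname{Cov}(r_1,r_2)=\delta(\omega+s)+\omega .$$
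Under $f_m$, the coordinates have equal variances and nonnegative covariance. If $\delta\ne0$, equal variances force $\delta(\omega+s)=-2\omega$. Then $\omega>0$ and the covariance is $-\omega<0$, a contradiction.

So $\gamma=\gamma^\star$ and $\rho_1=\rho$. Hence $\rho$ minimizes $\mathcal H$, and $m=m_\rho$ by injectivity.

(ii) By (4.3),
$$\mathcal H(\rho)=\tfrac12\log(1+Tv\rho^2)+G(\tau_\rho),\qquad\tau_\rho=\frac{\sqrt T\,|1-\gamma^\star-\rho|}{\sqrt{1+Tv\rho^2}}. \tag{A.1}$$
If the $\alpha_j$ are equal, the minimizer is $0$. Otherwise $G$ is strictly increasing. It follows that $\mathcal H(\rho)>\mathcal H(-\rho)$ for $\rho<0$, and $\mathcal H(\rho)>\mathcal H(1-\gamma^\star)$ for $\rho>1-\gamma^\star$. Also $\mathcal H'(0)=-\sqrt T\,G'(\tau_0)<0$.

Hence the minimizers exist and lie in $(0,1-\gamma^\star]\subset[-\bar\rho,\bar\rho]$. For $\rho\ne0$ the measure $m_\rho$ has no atoms, because $y_0$ has a density in each group. Proposition 4.1 completes the proof. ∎

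### A.5 Proof of Proposition 5.1

**Lemma A.2.** *If $f$ and $g$ are continuous and convex on $[-1,1]$, then $\int_0^{2\pi}f(\cos(\theta-\phi))g(\cos\theta)\,d\theta=k(\cos\phi)$ for a convex function $k$.*

*Proof.* Bernstein polynomials preserve convexity, so we may assume that $f=\sum f_nT_n$ and $g=\sum g_nT_n$ are polynomials, expanded in the Chebyshev basis. Then $k''=\pi\sum_{n\ge2}f_ng_nT_n''$, and $T_n''=2nC^{(2)}_{n-2}$ is a multiple of a Gegenbauer polynomial. For the uniform probability on $S^5$ and unit vectors $a,b$, the Funk–Hecke formula states that
$$\int C_n^{(2)}(a'u)\,C_l^{(2)}(u'b)\,du=\mathbf 1\{n=l\}\,\frac2{n+2}\,C_n^{(2)}(a'b).$$
Hence $k''(a'b)=\frac\pi4\int_{S^5}f''(a'u)g''(u'b)\,du\ge0$. ∎

**Lemma A.3.** *Let $q_1,\dots,q_T$ be orthonormal eigenvectors of $\Lambda$, in increasing order of their eigenvalues $\lambda_k$. Put $p_k=(\iota'q_k)^2/T$. Then, for $1\le n<T$,*
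$$\sum_{k>n}p_k\le\frac{2(T-n)}{\pi T}.$$

*Proof.* Write $\gamma$ for $\gamma^\star$. The precision form of $(x_0,\dots,x_T)$ is
$$\gamma\sum_{t=1}^T(x_t-x_{t-1})^2+(1-\gamma)^2\sum_{t=1}^{T-1}x_t^2+(1-\gamma)(x_0^2+x_T^2).$$
Minimizing it for given differences yields $\Lambda^{-1}=\gamma I+(1-\gamma)^2J^{-1}$. Here $J$ is tridiagonal, with off-diagonal entries $-1$ and diagonal $(2-\gamma,2,\dots,2,2-\gamma)$. So $\Lambda$ and $J$ have the same eigenvectors, in the same order.

The eigenvalues of $J$ are simple and strictly decreasing in $\gamma$. Comparison with the explicit cases $\gamma=\pm1$ shows that they equal $4\sin^2(\omega_k/2)$, with $(k-1)\pi/T<\omega_k<k\pi/T$.

Each eigenvector is symmetric or antisymmetric under time reversal. In the antisymmetric case $p_k=0$. A symmetric eigenvector is proportional to $(\cos\omega s)_s$, where $\omega=\omega_k$ and $s=t-(T+1)/2$. Its boundary equation is
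$$(1-\gamma)\cos\tfrac{T\omega}2\cos\tfrac\omega2=(1+\gamma)\sin\tfrac{T\omega}2\sin\tfrac\omega2,$$
which forces $\sin T\omega>0$. Therefore
$$p_k=P(\omega):=\frac{(\sum_s\cos\omega s)^2}{T\sum_s\cos^2\omega s}=\frac{2\sin^2(T\omega/2)}{T\sin^2(\omega/2)\,(T+\sin T\omega/\sin\omega)}\le\frac2{T^2\sin^2(\omega/2)}. \tag{A.2}$$

The vector $q_1$ is symmetric, by the Perron–Frobenius theorem. For $0<\omega\le\pi/T$, put $a_s=\cos\omega s>0$ and $\xi_s=s\tan\omega s$. Then
$$\tfrac12(\log P)'(\omega)=\frac{\sum a_s^2\xi_s}{\sum a_s^2}-\frac{\sum a_s\xi_s}{\sum a_s}\le0$$
by Chebyshev's sum inequality, since $a_s$ decreases and $\xi_s$ increases with $|s|$. Hence $p_1\ge P(\pi/T)\ge8/\pi^2$.

If $n\le2T/3$, the claim follows from $1-8/\pi^2<2/(3\pi)$. If $2T/3<n<T$, then $T\ge4$. For $T\ge5$ and $k>n$ we have $\omega_k>2\pi/3$, so (A.2) gives $p_k\le8/(3T^2)\le2/(\pi T)$. For $T=4$ only $p_4$ is involved, and it vanishes because $\sin4\omega_4<0$. ∎

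**Lemma A.4.** *Let $X$ have density proportional to $\exp(-\beta u'\Lambda^{-1}u)$ on the unit sphere, with $\beta\ge0$. For every continuous convex $\psi$ on $[-1,1]$,*
$$\mathbf E\psi(\iota'X/\sqrt T)\le\mathbf E\psi(U_1).$$

*Proof.* Work in the basis $(q_k)$. The density of $X$ is proportional to $b(u)=\exp(\sum\beta_ku_k^2)$, with $\beta_k=\beta(1/\lambda_1-1/\lambda_k)$. Thus $0=\beta_1\le\dots\le\beta_T$. For unit vectors $a$, let $\Psi(a)=\mathbf E\psi(a'X)$. This function is even in each coordinate.

Take orthonormal vectors $p,q$ and decompose the sphere into the circles $u^\perp+\varrho(p\cos\theta+q\sin\theta)$, with $u^\perp$ orthogonal to $p$ and $q$. Suppose that on every such circle $b$ is a convex function of $\cos\theta$. Apply Lemma A.2 on each circle and integrate. It follows that, along any circle $a=a^\perp+\varrho'(p\cos\phi+q\sin\phi)$, $\Psi$ is a convex function of $p'a$. We use this twice.

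*First, take $p=q_j$ and $q=q_i$ with $i<j$.* On each circle, $b$ is proportional to $\exp((\beta_j-\beta_i)\varrho^2\cos^2\theta)$, which is convex in $\cos\theta$. So $\Psi$ is convex and even in $a_j$ when $a_i^2+a_j^2$ and the other coordinates are fixed. Hence transferring mass from $a_i^2$ to $a_j^2$ does not decrease $\Psi$.

*Second, take $q=q_1$ and any $p\perp q_1$.* Since $b$ is a convex function of $(u_2,\dots,u_T)$, the hypothesis holds again. Hence $\tilde\Psi(z)=\Psi(\sqrt{1-|z|^2},z)$ is convex along every chord of the unit ball of $\mathbb R^{T-1}$, and so is convex.

Let $c_T=\mathbf E|U_1|$. From $\sqrt{2/\pi}=c_T\,\mathbf E|Z|\le c_T\sqrt T$ we get $c_T^2\ge2/(\pi T)$. By Lemma A.3, every upper tail sum of $(p_k)$ is at most the corresponding tail sum of $(1-(T-1)c_T^2,c_T^2,\dots,c_T^2)$. The latter vector is thus reached from $(p_k)$ by finitely many transfers towards higher indices. The first property and Jensen's inequality give
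$$\Psi(\iota/\sqrt T)\le\tilde\Psi(c_T,\dots,c_T)\le\mathbf E\tilde\Psi(|U_2|,\dots,|U_T|)=\mathbf E\Psi(U)=\mathbf E\psi(U_1).$$
The last equality holds because $U'X$ has the law of $U_1$ when $U$ is independent of $X$. ∎

*Proof of Proposition 5.1.* The norms $|D|$ and $|\sqrt QZ|$ have the same law. Given its norm, the direction of $D$ has a density of the form in Lemma A.4, while the direction of $\sqrt QZ$ is uniform. For fixed $|z|$, the function $\log f_m(a\iota+sz)$ is a log-Laplace transform evaluated at $\iota'z$, and so is convex in $\iota'z$. Apply Lemma A.4 conditionally on the norm. ∎

### A.6 Proof of Theorem 5.3

Take any sequence of designs with $\Delta\to\infty$, and a minimizer $(\gamma_n,\rho_n,m_n)$ of $R$ in each, with value $R_n$. By Proposition 4.1, it suffices to show that these minimizers have the stated limits. We may pass to subsequences. Vague and weak convergence agree when the limit is a probability measure.

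**Model P.** We have $R_n\le R(\gamma^\star,m^\star)\le R_0$. The density $f_{m_P}$ is radial and is the density of $\sigma\sqrt QZ$, whose norm has the law of $\sigma|D|$. Hence we also have
$$R_n\le R(1,m_P)=h(\sigma\sqrt QZ)=:R_1 .$$
Writing this entropy as a conditional entropy given $\chi$ plus a mutual information gives
$$R_1=h_0+\kappa_P+H(\chi)-H_P=R_0+\kappa_P-H_P .$$
Let $\gamma_n\to\gamma_\infty$, and let $r_n$ be the residual at $\gamma_n$.

*Case 1: $\gamma_\infty<1$.* The first coordinate of $b$ is $1-\gamma_n$, so $\tau$ stays away from zero and $B(\tau)\to0$. By (4.1), (4.3) and (4.4),
$$R_n=R_0+\tfrac12\log\big(1+v(\gamma_\infty-\gamma^\star)^2|g(\gamma_\infty)|^2\big)+\mathrm{KL}(r_n\|f_{m_n})+o(1). \tag{A.3}$$

*Case 2: $\gamma_\infty=1$.* Put $\beta_{n,j}=(1-\gamma_n)\mu_j$. Given $\chi$, the vector $r_n$ is Gaussian with mean $\beta_{n,\chi}\iota$ and covariance $\sigma^2\Sigma_n$, where $\Sigma_n\to\Lambda$. Choose $t_n\to1$ such that $\Sigma_n\succeq t_n^2\Lambda$. The density of $\mathcal N(0,\Sigma_n)$ is then at least $\pi_n$ times that of $\mathcal N(0,t_n^2\Lambda)$, where $\pi_n=(\det(t_n^2\Lambda)/\det\Sigma_n)^{1/2}\to1$.

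Let $\ell=\log(C_0/f_{m_n})\ge0$ and $Y_n=\beta_{n,\chi}\iota+t_n\sigma\sqrt QZ$. Proposition 5.1, applied in each group, gives
$$\mathbf E\ell(r_n)\ge\pi_n\mathbf E\ell(\beta_{n,\chi}\iota+t_n\sigma D)\ge\pi_n\mathbf E\ell(Y_n).$$
The left side is $\log C_0+R_n$, which is bounded. Therefore
$$R_n\ge\Gamma(\beta_n/t_n)+\mathrm{KL}(Y_n\|f_{m_n})-o(1),\qquad\Gamma(\beta):=h(\beta_\chi\iota+\sigma\sqrt QZ). \tag{A.4}$$

On the space $\{\beta:\sum w_j\beta_j=0\}$, the function $\Gamma$ is continuous. By (E), it is strictly increasing along every ray from the origin. So $\Gamma\ge\Gamma(0)=R_1$. By compactness of spheres, $\Gamma$ approaches $R_1$ only along sequences tending to zero.

*If $H_P<\kappa_P$,* then $R_0<R_1$, and (A.4) excludes Case 2. From (A.3) and $R_n\le R_0$ we obtain $\gamma_\infty=\gamma^\star$ and $\mathrm{KL}(r_n\|f_{m_n})\to0$.

Fix $j$ and translate $r_n$ and the intercepts of $m_n$ by $-(1-\gamma_n)\mu_j$. The translated density of $r_n$ converges locally uniformly to $w_j$ times the density of $\mathcal N(0,\sigma_j^2I)$. By Pinsker's inequality and injectivity, every vague limit of the translated $m_n$ equals $w_j\delta_{(0,\sigma_j^2)}$. The weights $w_j$ sum to one, so $d(\bar m_n,\bar m^\star)\to0$.

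*If $H_P>\kappa_P$,* then $R_1<R_0$, and (A.3) excludes Case 1. From (A.4) and $R_n\le R_1$ we obtain $\beta_n\to0$ and $\mathrm{KL}(Y_n\|f_{m_n})\to0$. The density of $Y_n$ tends to $f_{m_P}$, so $m_n\to m_P$ by the same argument.

The matrix $\Lambda$ is not a multiple of the identity, so $m_P$ has no atoms. For each $k$, the measures $m_n$ are thus eventually not supported on $k$ points. This gives the claim about $K$.

**Model W.** By Theorem 5.2, $\gamma_n=\gamma^\star$, $m_n=m_{\rho_n}$, and $\rho_n$ minimizes (A.1). We have $\mathcal H(0)\le R_0$ and
$$\mathcal H(1-\gamma^\star)=\kappa_W+h(\sigma Z)=R_0+\kappa_W-H_W .$$
Let $\rho_n\to\rho_\infty$. If $\rho_\infty\ne1-\gamma^\star$, then (4.4) gives
$$R_n\to R_0+\tfrac12\log(1+Tv\rho_\infty^2).$$
If $\rho_\infty=1-\gamma^\star$, then
$$R_n=\kappa_W+h(\tau_{\rho_n}\mu e_1+\sigma Z)+o(1).$$
As for $\Gamma$, this last entropy is at least $h(\sigma Z)$, and approaches it only if $\tau_{\rho_n}\mu_j\to0$ for all $j$.

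Consequently, $H_W<\kappa_W$ forces $\rho_n\to0$. In contrast, $H_W>\kappa_W$ forces $\rho_n\to1-\gamma^\star$ and $(1-\gamma^\star-\rho_n)\mu_j\to0$ for all $j$. Since $m_\rho$ is the law of $((1-\gamma^\star-\rho)\mu-\rho\sigma x_0,\sigma^2)$ and $x_0$ is symmetric, both conclusions follow. ∎

### A.7 Proof of Theorem 5.4

We use the usual conductance argument (Jerrum and Sinclair, 1989). Let $\omega$ denote the variables conditioned on when $\gamma$ is drawn. Fix a small $\epsilon>0$.

A unimodal density on $(-1,1)$ is monotone on at least one side of $\bar\gamma$, decreasing away from $\bar\gamma$. The mass of that side is at most $2/\epsilon$ times the mass of $[\bar\gamma-\epsilon,\bar\gamma+\epsilon]$. In equilibrium, the probability of an upward crossing in one sweep is therefore
$$\int\Pi_N(\gamma<\bar\gamma\mid\omega)\,\Pi_N(\gamma\ge\bar\gamma\mid\omega)\,d\Pi_N(\omega)\le\frac2\epsilon\,\Pi_N(|\gamma-\bar\gamma|\le\epsilon).$$
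The starting law is dominated by $\Pi_N/\Pi_N(\gamma<\bar\gamma)$. By a union bound, the probability of a crossing within $n$ sweeps is at most
$$\frac{2n}\epsilon\,\frac{\Pi_N(|\gamma-\bar\gamma|\le\epsilon)}{\Pi_N(\gamma<\bar\gamma)} .$$
By Proposition 4.1, the ratio of posterior probabilities decays at an exponential rate of at least $\min_{|\gamma-\bar\gamma|\le\epsilon}R-R(\gamma^\star,m^\star)$. By (4.1), (4.3) and (4.4), the limit of this rate as $\epsilon\to0$ is at least $\mathcal E$.

Finally, $B(\bar\tau)\to0$ as $\Delta\to\infty$, so $\mathcal E>0$ for large $\Delta$. By Proposition 4.1, the starting law concentrates near the minimizers of $R$ over $\{\gamma\le\bar\gamma\}$. These have value at most $R_0$, so (A.3) shows that their $\gamma$ coordinates tend to $\gamma^\star$. ∎
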